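# A Sharp Sparsity Threshold for Complex Sparse LMS With a Vanishing Gain Floor and Gaussian Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many nonzero taps the complex signed sparse LMS algorithm can identify when its input excites only $m$ of $n$ dimensions. The noise is circular, the step size and gain floor tend to zero at suitably related rates, and the filter is observed on its natural convergence time scale. The training matrix is Gaussian, and $m$ then tends to infinity.**

**For $n$ between $m^2$ and a fixed power of $m$, the worst-case threshold is $\sqrt m\ln m/(2\sqrt\pi)$. Each fixed channel that is sparser by a constant factor is identified with high probability. Channels whose tap magnitudes decay with a fixed ratio $\rho$ have a sharp transition at $\sqrt{(1+\rho)/(1-\rho)}$ times this value. In contrast, separate gains for the real and imaginary parts identify order $m/\ln n$ taps. For $n$ a large multiple of $m$, failure is also shown with bounded dynamic range and an arbitrarily small ratio of nonzero taps to $m$.**

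***Index Terms*—Adaptive filters, complex channels, compressed sensing, implicit bias, sparse channels.**

## I. INTRODUCTION

Baseband channels are complex, and often only a few of their taps matter. Martin, Sethares, Williamson, and Johnson [1] exploit sparsity by giving each tap of the least mean square (LMS) algorithm a step size proportional to its magnitude plus a small floor. Their signed sparse LMS (SSLMS) algorithm is related to the exponentiated gradient [2] and proportionate [3] algorithms. The theory in [1] concerns real taps. The complex extension is described there as simple, and measured complex channels are treated with priors fitted to the tap magnitudes. The natural complex algorithm thus lets each gain depend on the modulus of its tap. We ask how many nonzero taps it can identify when the input excites only $m$ of the $n$ dimensions.

For real taps, the answer is known. As the floor vanishes, flows of this kind converge to the solution of least $\ell_1$ norm [4], [5], through plateaus described in [6] and [7]. With Gaussian data they identify order $m/\ln n$ taps, as does orthogonal matching pursuit for each fixed channel [8].

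Less is known when real parameters share a gain. Wagner and Doroslovački [9] derive complex proportionate algorithms with shared and with separate gains. Li *et al.* [10] show that a grouped parameterization is not a mirror flow and prove recovery under incoherence. In matrix factorization, vanishing initialization can produce a greedy method instead of a norm minimizer [11]. Some analyses of multiplicative updates, such as [12], assume a number of measurements quadratic in the sparsity. That is a sufficient condition, and [5] shows that exact recovery of real taps needs far less.

This paper shows that for complex SSLMS, with a vanishing floor and Gaussian training, the worst-case requirement really is nearly quadratic. In the limit specified in Section II, and for $m^2\le n\le m^{O(1)}$, the threshold is $\sqrt m\ln m/(2\sqrt\pi)$ nonzero taps. We know of no earlier lower bound of this kind for such an update.

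Section II reduces the filter to a selection rule. Section III proves the threshold, and Section IV treats channels of bounded dynamic range. Section V shows that separate gains remove the loss, and Section VI concludes.

## II. PROBLEM SETUP AND MOTIVATION

The data are $y_k=x_k^H\theta+v_k$, where the channel $\theta\in\mathbb C^n$ has $s\ge1$ nonzero taps. The inputs are bounded and i.i.d., with $\mathbb E\,x_kx_k^H=R=A^HA$. The *training matrix* $A$ has columns $a_1,\dots,a_n\in\mathbb C^m$, where $m\le n$. For example, $x_k^H$ may be $\sqrt m$ times a uniformly chosen row of $A$. The noise is bounded, i.i.d., independent of the inputs, and circular in the sense that
$$\mathbb E v_k=\mathbb E v_k^2=0,\qquad \mathbb E|v_k|^2=\sigma^2>0.$$

Complex SSLMS starts at $w_0=0$ and updates tap $i$ by
$$w_{k+1}^i=w_k^i+\mu(|w_k^i|+\epsilon)\,x_k^i\,(y_k-x_k^Hw_k).\tag{1}$$
Put $L=\ln(1/\epsilon)$. With $A$ and $\theta$ fixed, we take the limit
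$$\mu\to0,\qquad L/\ln(1/\mu)\to\infty,\qquad L\le\mu^{-1/3}.\tag{2}$$
A tap needs order $L/\mu$ iterations to grow from the floor. We therefore say that an algorithm *identifies* $\theta$ if $w_{\lfloor tL/\mu\rfloor}\to\theta$ in probability for every sufficiently large fixed $t$.

A small real tap whose gradient changes sign must shrink to the floor before it can grow again. A complex tap generally passes beside the origin and keeps growing. This suggests the following rule, which we call the *pursuit*.

Let $z=A\theta$. The selected set $S(t)$ is initially empty, and the residual $r(t)$ is the component of $z$ orthogonal to the selected columns. Define the seminorm
$$N_t(a)=\int_0^t|a^Hr(t')|\,dt'.\tag{3}$$
The *gap* of tap $i$ is $1-N_t(a_i)$. The tap is selected, permanently, when its gap reaches zero. Its gap then stays at zero.

Call $(A,\theta)$ *generic* if $z\neq0$ and the following hold.

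- Any $m$ columns are linearly independent.
- For every set $S$, the residual of $z$ on $S$ either vanishes or has nonzero inner product with every column outside $S$.
- No two taps are selected simultaneously.

A generic pursuit reaches $r=0$ after at most $m$ selections. Write $\hat w(S)$ for the least-squares fit of $z$ supported on $S$.

*Proposition II.1:* If $(A,\theta)$ is generic and $t>0$ is not a selection time, then under (2) the iterates of (1) satisfy $w_{\lfloor tL/\mu\rfloor}\to\hat w(S(t))$ in probability. If $A$ has i.i.d. $\mathcal{CN}(0,1/m)$ entries and $\theta\ne0$ is fixed, then $(A,\theta)$ is almost surely generic.

The proof is in the Appendix. The real counterpart [7] accumulates signed correlations and can remove taps.

For example, take
$$A=\begin{bmatrix}1&4&-4\\1&0&1\end{bmatrix},\qquad \theta=(1,0,0)^T.$$
The initial correlations are $(2,4,-3)$, so tap 2 is selected at $t=1/4$. They then become $(1,0,1)$, and tap 3 is selected at $t=1/2$. The filter ends at $(0,5/4,1)^T$, although $\theta$ is the unique solution of least $\ell_1$ norm. It remains to determine when this happens for a good training matrix.

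## III. ANALYSIS

From now on, $A$ has i.i.d. $\mathcal{CN}(0,1/m)$ entries and $\theta$ is deterministic. "With high probability" refers to the choice of $A$ as $m\to\infty$, after the limit (2). Define
$$s_*=\frac{\sqrt m\,\ln m}{2\sqrt\pi},\qquad s_\rho=\sqrt{\frac{1+\rho}{1-\rho}}\;s_*.\tag{4}$$

*Theorem III.1:* Fix $K\ge2$ and $\eta,\rho\in(0,1)$, and let $m^2\le n\le m^K$. In the setting of Section II, the following hold with high probability.

1. If $s\le(1-\eta)s_*$, then (1) identifies $\theta$. The probability bound does not depend on the tap values.
2. Suppose that the nonzero taps have magnitudes $\rho,\rho^2,\dots,\rho^s$. If $s\le(1-\eta)s_\rho$, then (1) identifies $\theta$. If $s\ge(1+\eta)s_\rho$, then the final estimate has exactly $m$ nonzero taps and omits a nonzero tap of $\theta$.

Since $\rho$ can be arbitrarily small, the constant in part 1 is best possible. The proof occupies the rest of this section.

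### A. The Typical Gap

Let $T$ be the support of $\theta$. Taps in $T$ are *true*, and the others are *false*. Until the end of Section III-E, assume that $s=O(s_*)$. Constants $c,C>0$ may depend on $K,\eta,\rho$. Put
$$\kappa=\tfrac12\sqrt{\pi/m},\quad \delta_0=\sqrt{s_*/m},\quad \delta=m^{-1/4}\ln^2m,\quad \Gamma=m^{-1/4}\ln^3m.$$
Let $\xi\sim\mathcal{CN}(0,I/m)$ be a fresh, independent column. Its mean gap is
$$G(t)=1-\mathbb E_\xi N_t(\xi)=1-\kappa\int_0^t\|r\|\,dt'.\tag{5}$$
The idea is that each true tap can use up a fraction $\kappa$ of $G$, while the gaps fluctuate by about $m^{-1/4}$. These effects meet at $\kappa s_*=\frac14\ln m$.

We use two standard Gaussian facts [13], whose proofs also apply to complex entries. First, a $\Lambda$-Lipschitz function $f$ of i.i.d. $\mathcal{CN}(0,1/m)$ variables satisfies
$$\mathbb P(|f-\mathbb Ef|>u)\le2e^{-mu^2/\Lambda^2}.\tag{6}$$
Second, $B=A_T^HA_T-I$ has norm at most $C\delta_0$ with high probability. We work on this event.

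Suppose that only true taps have been selected. Let $U=T\setminus S(t)$, and let $\theta(t)$ be $\theta$ with its selected entries set to zero. The Schur complement formula gives
$$A_U^Hr=\big(I+B_{UU}-B_{US}(I+B_{SS})^{-1}B_{SU}\big)\theta^U.$$
Consequently,
$$\begin{aligned}
\|A_U^Hr-A_U^HA\theta(t)\|&\le C\delta_0^2\|\theta(t)\|,\\
\|A_U^Hr-\theta^U\|&\le C\delta_0\|\theta(t)\|,\\
\|r\|&=(1+O(\delta_0))\|\theta(t)\|.
\end{aligned}\tag{7}$$

*Lemma III.2:* Until the first false selection, $N_t$ is $\sqrt{2s}$-Lipschitz. With high probability, no false tap is selected while $G(t)>\delta$.

*Proof:* The value $N_t(a)$ is the supremum of $|a^Hv|$ over $v=\int_0^t\phi r\,dt'$ with $|\phi|\le1$. Each such $v$ lies in the span of the true columns and has $|a_j^Hv|\le1$ for $j\in T$. Hence $\|v\|\le\sqrt{2s}$.

Now run the pursuit with only the true columns. This run is independent of the false columns. By (6), at any one of its selection times, a given false gap differs from $G$ by more than $\delta$ with probability at most $2e^{-c\ln^3m}$. Take a union bound over the $n$ columns and $s$ times, and interpolate linearly. The two pursuits agree until the first false selection, which proves the claim. ∎

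### B. Arbitrary Channels

To prove part 1, run the pursuit with only the true columns. Let $t^\circ$ be the first time at which $G=\Gamma$, or the last selection time if there is no such time. By Lemma III.2, it suffices to show that $G(t^\circ)>\Gamma$.

Let $t_j$ be the smaller of $t^\circ$ and the selection time of tap $j$. Put $\theta^j(t)=\theta^j1\{t<t_j\}$ and $\beta_j=|\theta^j|t_j$. Equations (5) and (7) give $\int\|\theta(t)\|dt\le C\sqrt m$. Since $N_{t_j}(a_j)\le1$, Minkowski's inequality and (7) yield
$$\|\beta\|\le\sqrt s+C\delta_0\sqrt m\le C_1\sqrt{s_*}.\tag{8}$$

The schedule $(t_j)$ depends on $A$, so we need an estimate that holds for all schedules. For any schedule satisfying (8), define
$$Q_j(t)=\int_0^t|a_j^HA\theta(t')|\,dt',\qquad
\bar Q_j(t)=\int_0^t\mathbb E_Z\Big|\theta^j(t')+\frac{\|\theta(t')\|}{\sqrt m}Z\Big|dt',$$
where $Z\sim\mathcal{CN}(0,1)$. Let $D_j=\sup_t|Q_j(t)-\bar Q_j(t)|$. We claim that, with high probability,
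$$\|D\|\le\sqrt{s_*}\,\delta\quad\text{for all schedules satisfying (8).}\tag{9}$$

Fix a schedule. With standard complex Gaussians $Z_i$ independent of each other and of $a_j$,
$$a_j^HA\theta(t)=\|a_j\|^2\theta^j(t)+\frac{\|a_j\|}{\sqrt m}\sum_{i\ne j}Z_i\theta^i(t).$$
Replace $\|a_j\|$ by one, and add an independent term $i=j$ to the sum. The largest resulting change in $Q_j$ has root mean square $O(\beta_j/\sqrt m+\|\beta\|_1/m)=O(\delta_0)$. The modified $Q_j(t)$ has mean $\bar Q_j(t)$ and is $\|\beta\|$-Lipschitz in $(Z_i/\sqrt m)$. Applying (6) at the $s$ breakpoints gives $\mathbb ED_j^2\le C\delta_0^2\ln m$. Thus $\mathbb E\|D\|^2=o(s_*\delta^2)$.

On the set $\|A_T\|\le2$, the function $\|D\|$ is $4\|\beta\|$-Lipschitz in the Frobenius norm of $A_T$. Applying (6) to a Lipschitz extension gives
$$\mathbb P\big(\|D\|>\tfrac12\sqrt{s_*}\,\delta,\ \|A_T\|\le2\big)\le2e^{-c\sqrt m\ln^4m}.$$
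Rounding each $\beta_j$ down to a multiple of $m^{-2}$ changes each $D_j$ by $O(s/m^2)$. There are at most $e^{C\sqrt m\ln^2m}$ rounded schedules, so (9) follows.

Return to the actual schedule, and put
$$f_j(t)=\mathbb E_Z\Big|\theta^j(t)+\frac{\|\theta(t)\|}{\sqrt m}Z\Big|-\kappa\|\theta(t)\|.$$
This vanishes for $t\ge t_j$. By symmetry and convexity, $f_j\ge\max\{0,|\theta^j(t)|-\kappa\|\theta(t)\|\}$. Hence, for $t<t^\circ$,
$$\sum_{j\in T}f_j\ge\|f\|\ge(1-\kappa\sqrt s)\|\theta(t)\|=(1-o(1))\|r\|.$$
Also, $\int f_j\,dt=\bar Q_j(t_j)-1+G(t_j)+O(\delta_0)$. Use (9) to replace $\bar Q_j(t_j)$ by $Q_j(t_j)$, and the first line of (7) to replace this by $N_{t_j}(a_j)\le1$. The result is
$$\int f_j\,dt\le G(t_j)+e_j,\qquad e_j\ge0,\qquad \|e\|\le C\sqrt{s_*}\,\delta.$$
Since $G$ is nonincreasing and $G(t_j)\ge\Gamma$,
$$\begin{aligned}
\ln\frac1{G(t^\circ)}&=\kappa\int_0^{t^\circ}\frac{\|r\|}{G}\,dt
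\le(1+o(1))\,\kappa\sum_{j\in T}\frac{\int f_j\,dt}{G(t_j)}\\
&\le(1+o(1))\,\kappa\,(s+Cs_*\delta/\Gamma)\le\frac{1-\eta+o(1)}4\ln m.
\end{aligned}$$
Thus $G(t^\circ)>\Gamma$, and part 1 is proved.

### C. Decoupling the Small Taps

For part 2, relabel the taps so that $|\theta^j|=\rho^j$ for $j\le s$. For $0\le l<s$, let $\tau_l$ be the first time at which a tap in $\{l+1,\dots,s\}$ is selected, or infinity if none is. These times are nondecreasing in $l$.

*Run $l$* is the pursuit of the same $z$ with columns $l+1,\dots,s$ deleted. It agrees with the full pursuit until $\tau_l$. Its data $\mathcal F_l$ consist of $z$ and the remaining columns.

Put $z_l=\sum_{i>l}\theta^ia_i$ and $\vartheta_l^2=\sum_{i>l}|\theta^i|^2$. For $l<j\le s$, Gaussian regression gives
$$a_j=\frac{\overline{\theta^j}}{\vartheta_l^2}z_l+\xi_{jl},\qquad
\xi_{jl}\sim\mathcal{CN}\Big(0,\Big(1-\frac{|\theta^j|^2}{\vartheta_l^2}\Big)\frac Im\Big),\tag{10}$$
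where $\xi_{jl}$ is independent of $\mathcal F_l$, and $|\theta^j|/\vartheta_l\le\rho^{j-l-1}$.

Choose an integer $b=O(\ln m)$ with $\rho^{b-1}\le m^{-3}$. The mutual information between $a_j$ and $\mathcal F_{j-b}$ is at most $-m\ln(1-m^{-6})$. By Pinsker's inequality, $(\mathcal F_{j-b},a_j)$ is within $m^{-2}$ in total variation of $(\mathcal F_{j-b},\xi)$.

*Lemma III.3:* Put $p(t)=\mathbb P_\xi(N_t(\xi)>1)$. With high probability, the full pursuit satisfies all of the following.

- (a) $p(t)\le m^{-0.9}$ for all $t$.
- (b) If $b\le j\le s$, $t\le\tau_{j-b}$, and no false tap is selected before $t$, then $|1-N_t(a_j)-G(t)|\le\delta$.
- (c) If $b\le j\le s$, $t\le\tau_{j-b}$, and $G(t)\ge1/m$, then $1-N_t(a_j)\ge G(t)/10$.
- (d) If $l<j\le s$ and $t<\tau_l$, then $|a_j^Hr(t)|\le(2\rho^{j-l-1}+\delta)\|r(t)\|$.

*Proof:* (a) Append $\xi$ as another false column. It is selected whenever $N_\infty(\xi)>1$. The false columns are exchangeable, and at most $m$ are selected. Thus $\mathbb Ep(\infty)\le m/(n-s+1)\le2/m$, and Markov's inequality applies.

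(b) In run $j-b$, consider the initial interval on which $N_t$ is $\sqrt{2s}$-Lipschitz. Apply (6) to $\xi$ at its endpoint and its at most $m$ breakpoints. Replace $\xi$ by $a_j$ at a cost of $m^{-2}$, and sum over $j$. By Lemma III.2, the interval includes the required times.

(c) In run $j-b$, consider the initial interval on which $p(t)\le m^{-0.9}$ and $G(t)\ge1/m$. Ehrhard's inequality [14] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets, where $\Phi$ is the normal distribution function. Applied to sublevel sets, it shows that $N_t(\xi)$ has the law of $F(Y)$, with $Y$ standard real Gaussian and $F$ convex and nondecreasing.

Jensen's inequality gives $F(0)\le1-G(t)$. Also $F(y_0)\le1$, where $\mathbb P(Y>y_0)=m^{-0.9}$. Therefore $F(0.8y_0)\le1-G(t)/5$, and
$$\mathbb P_\xi\big(1-N_t(\xi)<G(t)/5\big)\le m^{-0.576+o(1)}.$$
Apply this whenever $G$ halves and at the end of the interval. By monotonicity, these $O(\ln m)$ times give a gap of at least $G(t)/10$ throughout. Replace $\xi$ by $a_j$, sum over the $m^{1/2+o(1)}$ values of $j$, and use (a).

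(d) Run $l$ has at most $m$ nonzero residuals, all independent of $\xi_{jl}$. Each satisfies $|\xi_{jl}^Hr|\le\delta\|r\|$ except with probability $e^{-m\delta^2}$. Take a union bound, and use (10) with $\|z_l\|\le2\vartheta_l$. ∎

### D. Below the Threshold

Now let $t_j$ denote the $j$th selection time, with $t_0=0$, and put $G_j=G(t_j)$. We claim that, as long as $j\le s$ and $G_{j-1}\ge\Gamma$, the $j$th tap selected is tap $j$ and
$$\rho^jt_j=(1+o(1))G_{j-1}\tag{11}$$
uniformly in $j$. The induction uses only the weaker bounds $\rho^it_i\le2G_{i-1}$ for $i<j$, so errors do not accumulate.

By (7), the integral of $\|r\|$ over $[t_{i-1},t_i]$ is $O(G_{i-1})$. Hence $G_i=(1-O(\kappa))G_{i-1}$. The same estimates hold from $t_{j-1}$ to any $t\le2G_{j-1}\rho^{-j}$ that does not exceed the next selection time. In particular, $G(t)>\delta$, so no false tap is selected.

Put $l=\max(j-b,0)$. Then $G_l=(1+o(1))G_{j-1}$ and $\rho^jt_l=O(\rho^bG_{j-1})$. For $j\le i\le s$, use Lemma III.3(b) at $t_l$ (the gap is exactly one if $l=0$), and then (7). This gives
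$$\begin{aligned}
1-N_t(a_i)&=G_l+O(\delta)-\rho^i(t-t_l)+O(\delta_0bG_{j-1})\\
&=(1+o(1))G_{j-1}-\rho^it.
\end{aligned}$$
Tap $j$ reaches zero first, which proves (11).

For $j\ge2$, (5), (7), and (11) now give
$$\frac{G_{j-1}-G_j}{G_{j-1}}=(1+o(1))\,\kappa(1-\rho)\sqrt{\frac{1-\rho^{2(s-j+1)}}{1-\rho^2}}.$$
Summing yields
$$\ln\frac1{G_j}=(1+o(1))\frac{j}{4s_\rho}\ln m+o(1).\tag{12}$$
If $s\le(1-\eta)s_\rho$, then $G$ stays above $\Gamma$. All true taps are selected, and $\theta$ is identified.

### E. Above the Threshold

Suppose that $(1+\eta)s_\rho\le s\le3s_\rho$. By (12), $G_j$ first falls below $\Gamma$ at an index $j_0=(1+o(1))s_\rho$. We first show that it cannot fall much further:
$$G(t)>\Gamma':=m^{-1/4}/\ln m\quad\text{for all }t.\tag{13}$$

Suppose that $G(t)=\Gamma'$, and write $N=N_t$. Minkowski's inequality and (5) give $\mathbb E_\xi N^2\le4/\pi$. By Lemma III.3(a),
$$\mathbb E_\xi|1-N|=G(t)+2\mathbb E_\xi(N-1)_+\le\Gamma'+Cm^{-0.45}\le2\Gamma'.$$

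Split $N=N'+N''$ at the time when $G=1/4$. Then $\mathbb E_\xi N'=3/4$ and $\mathbb E_\xi N''\le1/4$. By Lemma III.2, $N'$ depends only on the projection onto the span of the true columns. Write $\xi=X\omega+\xi^\perp$, where $\omega$ is a uniform unit vector in this span and $X\ge0$. Let $\xi'=X'\omega+\xi^\perp$, with $X'$ an independent copy of $X$. Then
$$|N(\xi)-N(\xi')|\ge|X-X'|\,\big(N'(\omega)-N''(\omega)\big).$$
Jensen's inequality gives $\mathbb EN''(X\omega)\le1/4$. Since $X$ is a multiple of a chi variable with $2s$ degrees of freedom,
$$2\mathbb E_\xi|1-N|\ge\frac{\mathbb E|X-X'|}{2\mathbb EX}\ge\frac c{\sqrt s}.$$
As $\Gamma'\sqrt s\to0$, this is a contradiction, and (13) follows.

Suppose now that a true tap of index greater than $l_1$ is selected, and let $j_0+b\le l\le l_1$. By Lemma III.3(c), the tap selected at $\tau_l$ had gap at least $G(\tau_{l-b})/10$ at time $\tau_{l-b}$. Apply part (d) on each interval $[\tau_{u-1},\tau_u)$ in between, and use (5) and $1-x\le\ln(1/x)$. This gives
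$$\frac\kappa{10}\le\sum_{u=l-b+1}^{l}(2\rho^{l-u}+\delta)\ln\frac{G(\tau_{u-1})}{G(\tau_u)}.$$
Sum over $l$. The total coefficient of each logarithm is at most $2/(1-\rho)+b\delta$, so
$$l_1\le j_0+b+\frac C\kappa\ln\frac\Gamma{\Gamma'}=j_0+O(\sqrt m\ln\ln m).$$
Thus no true tap beyond index $(1+o(1))s_\rho$ is ever selected.

Next let $s>3s_\rho$, and consider taps $s_1=\lceil2s_\rho\rceil$ and $s_1+1$. If both are selected, then one is selected in the pursuit with the other column, say $j$, deleted. Given the remaining columns, $z$ is Gaussian with covariance $\rho^{2j}I/m$. Setting all coefficients beyond $s_1+b$ to zero therefore changes the law of these data by $O(\sqrt m\,\rho^{b-1})=o(1)$ in total variation. For the truncated channel, with high probability neither tap is selected, so deleting one does not affect the other. Hence the original pursuit also omits a true tap with high probability.

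Finally, almost surely no set of fewer than $m$ columns that omits a true tap has $z$ in its span. The final estimate therefore has exactly $m$ nonzero taps. This completes the proof of Theorem III.1. ∎

## IV. CHANNELS OF BOUNDED DYNAMIC RANGE

The taps missed in Theorem III.1 are exponentially small. The next result gives a failure in which both the dynamic range and a lower bound on the relative error are independent of $m$.

*Theorem IV.1:* Let $\gamma>0$ be a sufficiently small constant, and put
$$n=\lceil2m/\gamma^3\rceil,\qquad q=\lfloor\gamma^2m\rfloor,\qquad P=\lceil\gamma^{-1}\ln^2(1/\gamma)\rceil.$$
Let the support of $\theta$ consist of disjoint layers $T_1,\dots,T_P$ of $q$ taps each, with $|\theta^j|=\gamma^{4p}$ on $T_p$. For Gaussian $A$ and in the setting of Section II, with high probability the final estimate of (1) vanishes on at least $\gamma^3q$ true taps.

Here $s/m\approx\gamma\ln^2(1/\gamma)$ can be arbitrarily small.

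*Proof:* Constants in this proof are absolute. If $s\ln(en/s)\le cm$, then with high probability [13],
$$0.9\|w\|^2\le\|Aw\|^2\le1.1\|w\|^2\quad\text{for all $4s$-sparse }w.\tag{14}$$
This applies for small $\gamma$. Let $\bar G(t)$ be the average gap of the $n'\ge m/\gamma^3$ false taps.

We first bound $\bar G$ below. Condition on the true columns, and let $\varphi$ be a fixed function with $|\varphi|\le1$. With high probability, for every $r$,
$$\Big|\frac1{n'}\sum_{i\notin T}\varphi(a_i)|a_i^Hr|-\mathbb E\,\varphi(\xi)|\xi^Hr|\Big|\le\kappa\gamma^{5/4}\|r\|.\tag{15}$$
Indeed, for one unit vector, the sub-Gaussian tail bound gives half this error with failure probability $2e^{-cm/\sqrt\gamma}$. A $\gamma^2$-net has at most $(3/\gamma^2)^{2m}$ points. Both terms are $C\kappa$-Lipschitz in $r$, because the matrix of false columns has norm $O(\sqrt{n'/m})$ with high probability.

Taking $\varphi=1$ gives $-d\bar G/dt\ge\kappa\|r\|/2$, and hence $\kappa\int\|r\|dt\le2$.

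Next let $\varphi(a)$ be the sign of $|a^Hz|$ minus the median of $|\xi^Hz|$. The conditional mean of $|\xi^Hr|$ is nondecreasing in $|\xi^Hz|$, and strictly increasing if $r^Hz\ne0$. Thus the expectation in (15) is nonnegative. By compactness, it is at least $c\kappa\|r\|$ when $|r^Hz|\ge\|r\|\|z\|/2$.

For a residual, $r^Hz=\|r\|^2$. By (14), the last condition therefore holds until the time $t'$ at which $\lfloor q/4\rfloor$ taps have been selected. Summing $N_{t'}(a_i)=1$ over these taps and using (14) gives $\int_0^{t'}\|r\|dt\ge c\sqrt q$. Integrating (15) now yields
$$\bar G(\infty)+o(1)\ge\frac1{n'}\sum_{i\notin T}\varphi(a_i)N_\infty(a_i)\ge c\gamma-2\gamma^{5/4}.$$
The first inequality holds because the signs average to $o(1)$. Hence $\bar G\ge c_0\gamma$ at all times.

Put $q'=\lceil\gamma^3q\rceil$, and now let $\tau_p$ be the first time at which fewer than $q'$ taps of $T_p$ are unselected. We claim that, with high probability, for all $p<P$ and $t\le\tau_p$,
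$$\frac1q\sum_{j\in T_{p+1}}\big(1-N_t(a_j)\big)\ge\bar G(t)-c_0\gamma/2.\tag{16}$$

Until $\tau_p$, the pursuit agrees with one in which some set $W\subset T_p$ of $q'$ columns is deleted. Fix $W$. Given the other columns, $z$ is Gaussian with covariance $q'\gamma^{8p}I/m$. Set the coefficients of all later layers to zero. Whenever the columns of those layers satisfy (14), this shifts the mean of $z$ by at most $C\gamma^{4p+4}\sqrt q$. The likelihood ratio then has second moment at most $e^{C\gamma^3q}$.

After the change, $T_{p+1}$ is exchangeable with the false taps. The mean of $q$ values sampled without replacement from a population in $[0,1]$ falls $u$ below the population mean with probability at most $e^{-2qu^2}$ [15]. Applied at each selection time, this shows that (16) fails with probability at most $me^{-c\gamma^2q}$. Return to the original law by Cauchy–Schwarz. A union bound over $p$ and the at most $e^{C\gamma^3q\ln(1/\gamma)}$ sets $W$ proves the claim.

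Suppose that every $\tau_p$ is finite. At $\tau_{p+1}$, the average gap in $T_{p+1}$ is at most $2\gamma^3<c_0\gamma/4$. By (16), $\tau_{p+1}>\tau_p$, and this average falls by at least $\bar G(\tau_p)/4$ between the two times. By (14), it falls at rate at most $2\|r\|/\sqrt q$. Therefore
$$\bar G(\tau_{p+1})\le(1-\kappa\sqrt q/16)\,\bar G(\tau_p)\le(1-c\gamma)\,\bar G(\tau_p).$$
This gives $\bar G(\tau_P)\le e^{-c\ln^2(1/\gamma)}<c_0\gamma$, a contradiction. Some layer thus keeps $q'$ unselected taps. ∎

## V. AN ALGORITHM WITH SEPARATE GAINS

Following the idea of [9], give the real part of the update in (1) the gain $|\operatorname{Re}w_k^i|+\epsilon$, and the imaginary part the gain $|\operatorname{Im}w_k^i|+\epsilon$. In this section, vectors are regarded as elements of $\mathbb R^{2n}$, with the corresponding inner product and $\ell_1$ norm. The next result adapts the known $\ell_1$ limit [4], [7] to the scaling (2), so that the comparison is fair.

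*Proposition V.1:* In the setting of Section II, the algorithm with separate gains identifies $\theta$ whenever $\theta$ uniquely minimizes $\|w\|_1$ subject to $Aw=z$.

*Proof:* Part B of the Appendix applies unchanged to the real coordinates, and we use its notation. Put $u^i=\operatorname{sgn}(w^i)\ln(1+|w^i|/\epsilon)$. One iteration changes $u$ by $\mu h_k+O(\mu^2)$, and $h_k$ lies in the range of $A^H$. Thus $u/L$ stays within $O(\mu)$ of that range.

While $w$ is bounded, $\|u/L\|_\infty\le1+o(1)$ and $\langle u/L,w\rangle=\|w\|_1+o(1)$. Compare $w$ with $\theta+A^+A(w-\theta)$, which has the same image under $A$. This gives
$$\|w\|_1\le\|\theta\|_1+C\sqrt{J(w)}+o(1),\tag{17}$$
with $C$ depending only on $A$. Hence the recursion is never stopped.

At equilibria, $J$ takes finitely many values, and $\langle g,\theta\rangle=J$. Let $J_0$ be the least positive value. An epoch near an equilibrium with $J>0$ raises $\langle u,\theta\rangle$ by at least $J_0-O(\nu)$. However, $\langle u,\theta\rangle\le(\|\theta\|_1+o(1))L$. For $t>\|\theta\|_1/J_0$, some epoch before $tL$ must therefore start near an equilibrium with $J=0$. Since $J$ is nonincreasing up to $o(1)$ and $\nu$ is arbitrary, $J(w_{\lfloor tL/\mu\rfloor})\to0$. Uniqueness and (17) finish the proof. ∎

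A real $k$-sparse vector is the unique $\ell_1$ minimizer if the restricted isometry constant of order $2k$ is below $\sqrt2-1$ [16]. By (14), separate gains therefore identify, with high probability, every channel with $s\ln(en/s)\le cm$. This includes the channels of Theorem IV.1, and order $m/\ln n$ taps in the setting of Theorem III.1.

## VI. CONCLUSIONS AND FUTURE WORK

Two natural complex versions of SSLMS have the same order of complexity but exploit very different amounts of sparsity. In the limit (2), with Gaussian training and $m^2\le n\le m^{O(1)}$, one gain per complex tap has worst-case threshold $\sqrt m\ln m/(2\sqrt\pi)$. Separate gains reach order $m/\ln n$. The loss arises because chance correlations with the residual accumulate in modulus and cannot cancel.

These results concern a vanishing floor and order $L/\mu$ iterations. The dynamic range in Theorem IV.1, although bounded, is large. Future work may determine the size of the effect at practical floors, the role of noise over much longer times, and the threshold for structured training such as pilot tones.

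## APPENDIX

This appendix proves Proposition II.1.

### A. Generic Data

For Gaussian $A$, almost surely $z\ne0$ and any $m$ columns are independent. Let $|S|<m$, $T\not\subset S$, and $i\notin S$, and let $\Pi$ project orthogonally to the columns in $S$. For almost every choice of the other columns,
$$a_i^H\Pi z=\theta^i\|\Pi a_i\|^2+a_i^H\Pi(z-\theta^ia_i)$$
is a nonzero polynomial in the real coordinates of $a_i$. This gives the second condition.

To exclude a tie between $i$ and $j$, condition on all other columns and on $v=\theta^ia_i+\theta^ja_j$. If a coefficient vanishes, name it $\theta^i$ and condition on $a_j$ instead of $v$. The pursuit with both columns deleted is then fixed, and $a_i$ has a conditional density.

The nonzero residuals $r_0,r_1,\dots$ of this pursuit are linearly independent. Thus $\alpha_p=a_i^Hr_p$ has a density given the earlier $\alpha$'s. A tie during interval $p$ requires $|\alpha_p|=c|a_j^Hr_p|$, where $c>0$ is determined by the earlier $\alpha$'s. Either the right side is fixed, or
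$$\overline{\theta^j}a_j^Hr_p=v^Hr_p-\overline{\theta^i}\alpha_p.$$
In the latter case, $v^Hr_p\neq0$ almost surely by the same polynomial argument. In both cases $\alpha_p$ is confined to a circle or a line, which has probability zero.

### B. Averaging

Fix $A$ and $\theta$, on which constants may now depend. Put
$$h_k=x_k(y_k-x_k^Hw_k),\qquad g(w)=R(\theta-w),\qquad J(w)=\|A(\theta-w)\|^2.$$
Group the iterations into *epochs* of $\lceil1/\mu\rceil$ steps. We need $O(L)$ epochs. Stop the recursion if $\|w_k\|$ exceeds a large constant. We will see that this does not happen.

The conditional mean of $h_k$ is $g(w_k)$. By Azuma's inequality and a union bound, with probability tending to one, all partial sums of $\mu(h_k-g(w_k))$ within an epoch are at most $\mu^{2/5}$. We work on this event. Each epoch then follows the flow
$$\dot w^i=(|w^i|+\epsilon)g^i(w)\tag{A.1}$$
for unit time, with error $O(\mu^{2/5})(|w^i|+\epsilon)$ in tap $i$. To see this, divide coordinate $i$ by its gain at the start of the epoch. The rescaled gains and the Lipschitz constant of the field are bounded independently of $\epsilon$, so summation by parts and Gronwall's inequality apply.

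Three consequences will be used.

- The *level* $u^i=\ln(1+|w^i|/\epsilon)$ lies in $[0,L+O(1)]$ and changes by $O(1)$ per epoch.
- Along (A.1), $\dot J=-2\sum_i(|w^i|+\epsilon)|g^i|^2$. Thus $J$ increases by at most $O(L\mu^{2/5})=o(1)$ over any stretch of iterations.
- Call $\bar w$ an *equilibrium* if $\bar w^ig^i(\bar w)=0$ for all $i$. By compactness, an epoch starting at distance at least $\nu$ from all equilibria lowers $J$ by some $c(\nu)>0$. There are at most $C(\nu)$ such epochs. An epoch starting within $\nu$ of an equilibrium stays within $O(\nu)$ of it.

### C. Escape From the Opposite Phase

A small tap can shrink for a long time only if its phase opposes its gradient. We show that noise ends this state quickly, as in the classical exit from a hyperbolic point [17].

Let $\bar w$ be an equilibrium whose support $S$ has independent columns, and suppose that $g^j(\bar w)\ne0$. After rotating coordinate $j$, assume that $g^j(\bar w)=\lambda>0$. Write $w^j=-|w^j|e^{\mathrm i\psi}$ and $d=w^S-\bar w^S$. The *trap* is the set where
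$$\|d\|\le\mu^{1/3},\qquad \max_{l\notin S}|w^l|\le\mu,\qquad |w^j|\ge\epsilon/\mu,\qquad |\psi|\le\tfrac12.$$

*Lemma A.1:* With probability tending to one, every stay in the trap lasts $o(L)$ epochs.

*Proof:* Let $D=\operatorname{diag}(|\bar w^l|)_{l\in S}$. In the trap, one iteration gives
$$\Delta\psi=-\mu\operatorname{Im}(e^{-\mathrm i\psi}h^j)+O(\mu^2),\qquad \Delta d=\mu(D+O(\mu^{1/3}))h^S.$$
The conditional means of $h^j$ and $h^S$ are $\lambda-R_{jS}d+O(\mu)$ and $-R_{SS}d+O(\mu)$. Define
$$\ell=R_{jS}(\lambda I+DR_{SS})^{-1},\qquad \chi=\psi+\operatorname{Im}(\ell d).$$
The inverse exists because $DR_{SS}$ has positive eigenvalues. With expectations conditional on the past,
$$\mathbb E\Delta\chi=\mu\big[\lambda\chi+\lambda(\sin\psi-\psi)+O(\mu^{1/3}|\chi|+\mu^{2/3})\big].$$
Since $|\sin\psi-\psi|\le|\chi|/4+O(\mu)$, we obtain
$$\chi\,\mathbb E\Delta\chi\ge\mu\big(\lambda\chi^2/2-C\mu^{2/3}|\chi|\big).$$

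Write $\mathbb E(\Delta\chi)^2=\varsigma\mu^2$, where $\varsigma\le C$. Circularity of the noise gives
$$\varsigma\ge\tfrac12\sigma^2\,\mathbb E\big|\ell Dx^S-e^{-\mathrm i\psi}x^j\big|^2-o(1)\ge\tfrac12\sigma^2\operatorname{dist}(a_j,\operatorname{range}A_S)^2-o(1).$$
This distance is positive because $g^j(\bar w)\ne0$.

Let $V=\ln(\chi^2+K_0\mu)$ and $Y=\chi^2/(K_0\mu)$. Taylor's formula yields
$$\frac{\mathbb E\Delta V}{\mu}\ge\frac{\lambda Y}{1+Y}+\frac{\varsigma}{K_0}\frac{1-Y}{(1+Y)^2}-O(\mu^{1/6})\ge c>0$$
for a sufficiently large constant $K_0$. The range of $V$ has length $O(\ln(1/\mu))$. By optional stopping, the mean exit time from any point of the trap is $O(\ln(1/\mu))$ epochs.

Put $M=\lceil\sqrt{L\ln(1/\mu)}\rceil=o(L)$. By the Markov property, a stay of $M$ epochs from a given start has probability at most $2e^{-cL/M}$. Since $L/M\to\infty$, a union bound over the $O(L/M)$ multiples of $M$ excludes stays of $2M$ epochs. ∎

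There are finitely many traps, so we may assume this conclusion for all of them.

### D. Growth Near an Equilibrium

A *visit* to $\bar w$ is a string of consecutive epochs that start within $\nu$ of $\bar w$.

*Lemma A.2:* Let $(A,\theta)$ be generic, let $\bar w$ be an equilibrium whose support $S$ has independent columns, and let $\nu$ be small. During a visit of $M$ epochs, each $u^j$ changes by $(|g^j(\bar w)|+O(\nu))M+o(L)$.

*Proof:* If $g^j(\bar w)=0$, this follows from (A.1). Otherwise rotate so that $g^j(\bar w)=\lambda>0$, and put $\zeta=w^j/\epsilon$. Each epoch follows $\dot\zeta=\lambda(1+|\zeta|)$ with error $O(\nu)(1+|\zeta|)$. Define
$$\phi=\arg\zeta,\qquad \alpha=\frac{|\zeta|+\operatorname{Re}\zeta}{1+|\zeta|}\in[0,2).$$
Along this scalar flow,
$$\dot u^j=\lambda\cos\phi,\qquad \dot\alpha=\lambda\big(1+(1-\alpha)\cos\phi\big)\ge\lambda\min(\alpha,2-\alpha),\qquad \frac d{dt}(u^j+\ln\alpha)\ge\lambda.$$

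Fix a small $\alpha_0>0$, and take $\nu$ much smaller. Once $\alpha\ge\alpha_0$ at the start of an epoch, this persists at later starts. From then on, $u^j+\ln\alpha$ gains at least $\lambda-O(\nu)$ per epoch, and $u^j$ gains at most $\lambda+O(\nu)$. It remains to show that the initial period with $\alpha<\alpha_0$ lasts $o(L)$ epochs.

Since $\dot u^j=-\lambda+\dot\alpha+\lambda\alpha\cos\phi$, an epoch with $\alpha<\alpha_0$ at both ends lowers $u^j$ by at least $\lambda/2$. By genericity, the same description applies to every tap outside $S$. Up to an additive constant, its level first falls and then rises, at rates bounded away from zero.

Levels are at most $L+O(1)$. Hence all these taps are at most $\mu$ in modulus, except within $O(\ln(1/\mu))$ epochs of the ends of the visit. While this holds, each epoch contracts $\|A_Sd\|$ by a fixed factor, up to an error $O(\mu^{2/5})$. After another $O(\ln(1/\mu))$ epochs, $\|d\|\le\mu^{1/3}$.

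Finally, $u^j\ge0$ implies that $|\zeta|\ge1/\mu$ except in the last $O(\ln(1/\mu))$ epochs of the initial period. When $|\zeta|\ge1/\mu$, smallness of $\alpha$ forces $|\psi|\le1/2$. All but $O(\ln(1/\mu))$ epochs of the initial period thus form one stay in the trap, and Lemma A.1 applies. ∎

### E. Completion of the Proof

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the selection times, followed by infinity. Assume inductively that $u^i/L\to N_{t_p}(a_i)$ for every $i$ at epoch $\lfloor t_pL\rfloor$. This is trivial for $p=0$.

Put $S=S(t_p)$, fix $t\in(t_p,t_{p+1})$, and choose $\eta'>0$ with $N_t(a_i)<1-2\eta'$ for all $i\notin S$. Follow the recursion until epoch $tL$, or until a level outside $S$ exceeds $(1-\eta')L$.

During this time, the taps outside $S$ are $O(\epsilon^{\eta'})$. The bound on $J$ and the independence of the columns in $S$ keep $w$ in a fixed ball, so the recursion is not stopped. The only equilibria that can be approached are the finitely many $\hat w(S')$ with $S'\subset S$. Apart from $C(\nu)$ epochs, the time consists of at most $C(\nu)$ visits to them.

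At each of these equilibria other than $\hat w(S)$, some $g^i$ with $i\in S$ is nonzero. The sum $\sum_{i\in S}u^i$ starts at $|S|L-o(L)$ and cannot exceed $|S|L+O(1)$. By Lemma A.2, visits to these other equilibria occupy only $O(\nu L)$ epochs.

Every level therefore changes by $|g^i(\hat w(S))|=|a_i^Hr(t)|$ per elapsed epoch, with total error $O(\nu L)$. For small $\nu$, no level outside $S$ reaches $(1-\eta')L$. Letting $\nu\to0$ gives $u^i/L\to N_t(a_i)$ at epoch $tL$.

Moreover, $\hat w(S)$ has been visited by then, so $J(w_{\lfloor tL/\mu\rfloor})\le J(\hat w(S))+O(\nu)$. Since the taps outside $S$ tend to zero, $w_{\lfloor tL/\mu\rfloor}\to\hat w(S)$.

Finally, if $t_{p+1}<\infty$, let $t\uparrow t_{p+1}$. Levels have bounded speed, so the taps outside $S(t_{p+1})$ remain negligible and $w$ remains bounded through epoch $t_{p+1}L$. The induction hypothesis follows for $p+1$. ∎
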